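# Sharp Density Thresholds for Optimal Variable Speed Limit Control of the Nonlinear LWR Model on a Circular Road

Claude

*Autonomous unpublished manuscript*

***Abstract*—Linear quadratic regulators (LQRs) for variable speed limits are designed on a linearization of the Lighthill–Whitham–Richards (LWR) model. This article minimizes the same cost on the nonlinear model, shocks included, for a triangular fundamental diagram and a circular road whose mean density is below critical. Over an infinite horizon, a constant-gain LQR is exactly optimal for all free-flow initial profiles if and only if the mean density is at most one half of the critical density. Over a finite horizon, the method of characteristics gives a nonlinear feedback containing two constants fixed by the initial profile. It is optimal for all free-flow profiles, weights and horizons if and only if the mean density is at most one quarter of the critical density. Below these thresholds the infimal cost is also found for partly congested profiles, where it is approached only as the speed limit becomes unbounded. Above them, there are cases in which deliberately creating a jam is cheaper than every control that preserves free flow.**

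***Index Terms*—Traffic control, variable speed limits, nonlinear optimal control, shock waves, LWR.**

## I. INTRODUCTION

Variable speed limits (VSLs) allow a road operator to redistribute vehicles along a highway. Their design commonly rests on the LWR model [1], [2], a conservation law for the traffic density. With a triangular fundamental diagram, its solutions obey the minimum principle of Newell [3] and Daganzo [4].

Several control problems have been studied directly on the nonlinear model. Stabilizing distributed VSL feedback laws were constructed in [5]. In [6], a spatially uniform speed limit was optimized for outflow tracking in free flow. Optimal flux limiters at a junction were characterized in [7], and speed caps on a ring were analyzed by min-plus methods in [8].

Distributed optimal feedback has mainly been obtained through linearization. Building on [9], Block and Stockar developed an LQR that penalizes the density error and the spatial gradient of the speed limit [10]. In [11], the closest work to this one, they treated finite horizons and both traffic regimes, with simulations on circular and straight roads. Later work added a barrier function that prevents congestion [12] and applied the linearized design to pedestrian flow [13].

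These results do not identify the optimal control of the nonlinear model. In particular, they leave open whether an optimal controller that starts in free flow should remain there. The question has content because shocks smooth out density differences, and the cost does not charge for them.

The contributions are as follows, for a circular road with mean density $\rho_0$ below the critical density $\rho_c$.

1. The infinite-horizon problem is solved for all initial profiles with $\rho_0\le\rho_c/2$, and for larger $\rho_0$ under a sharp lower bound on the density. The infimal cost is a relative entropy. For free-flow profiles it is attained by a linear feedback.
2. The finite-horizon problem is solved for all initial profiles with $\rho_0\le\rho_c/4$, and with $\rho_0\le\rho_c/2$ under an explicit bound on the terminal weight. The results also cover the circular road profile of [11] for all weights and horizons.
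3. The constants $1/2$ and $1/4$ are shown to be sharp by controls that create a jam. Near the critical density, with an infinite horizon and no cap on the speed limit, preserving free flow can be more expensive by an arbitrarily large factor.

Two ingredients of the free-flow calculation come from geometric mechanics. The control cost is the $\dot H^1$ metric, which corresponds to the Fisher–Rao metric [14]. The characteristic equations are those of the two-component Hunter–Saxton system with negative coupling, whose initial value problem was solved explicitly in [15]. The main new tool is a verification inequality that remains valid in the presence of shocks.

Section II defines the problem, and Section III derives the controllers and proves their optimality. Section IV shows how optimality depends on the parameters, and Section V concludes.

## II. MODEL DESCRIPTION

### A. Lighthill–Whitham–Richards Model

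On the circle $\mathbb R/L\mathbb Z$, the density satisfies

$$\partial_t\rho+\partial_z\big(b\,q(\rho)\big)=0,\qquad q(\rho)=\min\{v\rho,\;w(\rho_{\max}-\rho)\},\tag{1}$$

where $b(z,t)$ is the VSL ratio. The two branches meet at $\rho_c$, and *free flow* means $\rho\le\rho_c$. Spatial integrals are over one period, and $\langle\cdot\rangle$ denotes the spatial mean.

The initial profile $\rho_{\rm in}$ is measurable with values in $[0,\rho_{\max}]$. Since vehicles are conserved, the target density is $\rho_0=\langle\rho_{\rm in}\rangle$. Throughout, $0<\rho_0<\rho_c$. The case $\rho_0>\rho_c$ reduces to this one under $(\rho,z)\mapsto(\rho_{\max}-\rho,-z)$, which exchanges $v$ and $w$.

### B. Variable Speed Limits

A control $b\ge0$ is *admissible* if it is periodic in $z$, and every bounded time interval splits into finitely many intervals on which $b$ is uniformly continuous and uniformly Lipschitz in $z$. With $u=\partial_zb$, the cost of [11] is

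$$J=\frac12\int_0^{t_f}\!\!\int\big[Q(\rho-\rho_0)^2+Ru^2\big]dz\,dt+\frac S2\int(\rho(z,t_f)-\rho_0)^2dz.\tag{2}$$

Here $Q,R>0$ and $S\ge0$, and the last term is absent if $t_f=\infty$.

Let $k=\sqrt{Q/R}$. Replacing $(t,b,w,S,J)$ by $(vkt,\ b/k,\ w/v,\ vS/\sqrt{QR},\ vJ/\sqrt{QR})$ reduces the problem to $v=Q=R=1$. These units are used unless stated otherwise.

### C. Solutions and the Discharged Profile

The entropy condition is imposed in its Hamilton–Jacobi form [4], [16]. Thus $\rho=\rho_c-N_z$, where $N$ is the viscosity solution of $N_t=b\,q(\rho_c-N_z)$ with $N(z,0)=\int_0^z(\rho_c-\rho_{\rm in})$.

The following standard facts are used [4], [17]. The function $N$ is locally Lipschitz, $0\le\rho\le\rho_{\max}$, and for $s<t$

$$N(z,t)=\min_\gamma\Big\{N(\gamma(s),s)+\rho_c\int_s^tb(\gamma(\theta),\theta)\,d\theta\Big\}.\tag{3}$$

The minimum is over paths with $\gamma(t)=z$ and $-wb\le\dot\gamma\le b$. A piecewise smooth weak solution of (1) is this solution if each of its jumps either increases in $z$ or lies within one branch of $q$.

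Define the *discharged profile* $\hat\rho$ by

$$\hat N(z,t)=\min_{y\ge z}N(y,t),\qquad \hat\rho=\rho_c-\hat N_z\in[0,\rho_c].\tag{4}$$

This is the running minimum familiar from queueing theory. Almost everywhere on $\{N=\hat N\}$, $\hat\rho=\rho$. On each component of $\{N>\hat N\}$, $\hat\rho=\rho_c$ and $\rho$ has mean $\rho_c$. Hence $\langle\hat\rho\rangle=\rho_0$ and

$$\int(\rho-\rho_0)^2=\int(\hat\rho-\rho_0)^2+\int(\rho-\hat\rho)^2.\tag{5}$$

In free flow, $\hat\rho=\rho$. Below, $m=\operatorname{ess\,inf}\hat\rho_{\rm in}$.

By (3), the constant control $b=\bar b$ turns $\rho_{\rm in}$ into a translate of $\hat\rho_{\rm in}$ in time $L/((1+w)\bar b)$. This *discharge phase* costs $O(1/\bar b)$.

## III. CONTROL FORMULATION

Let $X(x,t)$ solve $\dot X=b(X,t)$ with $X(x,0)=x$. This flow is bi-Lipschitz, and $j=X_x$ satisfies $\dot j=uj$. While traffic is in free flow, (1) is a linear continuity equation, so $\rho(X,t)=\rho_{\rm in}/j$.

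Conversely, let $j>0$ be periodic with $j(\cdot,0)=1$ and $\langle j\rangle=1$, and let $j,1/j,\dot j,\ddot j$ be locally bounded. Then $X=X(0,t)+\int_0^xj$ and $b(X,t)=\dot X$ define a periodic control with $u=\dot j/j$. The function $X(0,t)$ can be chosen so that $\langle b\rangle$ equals a prescribed constant $b_0$, and $b$ is admissible if $b_0\ge L\sup|u|$. If $\rho_{\rm in}/j\le\rho_c$, this density is the solution of (1). Indeed, the corresponding $N$ is nondecreasing in $z$, so the viscosity inequalities involve only the free-flow branch.

Call a function $\psi(r,t)$, $0\le r\le\rho_c$, *regular* if it is $C^1$ for $r>0$ and $\psi,\psi_t,r\psi_r$ extend continuously to $r=0$. Set

$$U_\psi=r\psi_r-\psi,\qquad \bar U_\psi(r,t)=\frac{r\psi(\rho_c,t)-\rho_c\psi(r,t)}{\rho_c-r}\quad(r<\rho_c).\tag{6}$$

Since $(\psi/r)_r=U_\psi/r^2$, the number $\bar U_\psi(r,t)$ is the average of $U_\psi(y,t)$ over $y\in[r,\rho_c]$ with weight $y^{-2}$. At $r=0$ it equals $U_\psi(0,t)$.

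Each controller below comes from a regular $\phi$ which, with $U=U_\phi$ and constants $\alpha,\alpha_1$, satisfies

$$\phi_t+\tfrac12(r-\rho_0)^2-\tfrac12U^2=\alpha(r-\rho_0),\qquad \phi(r,t_f)=\tfrac S2(r-\rho_0)^2+\alpha_1(r-\rho_0).\tag{7}$$

For $t_f=\infty$, the terminal condition is replaced by $\phi_t=0$ and $\phi(\rho_0)=0$. The candidate optimal cost is

$$W=\int\phi(\hat\rho_{\rm in},0)\,dz.\tag{8}$$

In free flow, $\frac d{dt}\int\phi(\rho,t)=\int(\phi_t-uU)$. Multiples of $\rho-\rho_0$ integrate to zero, so every solution that stays in free flow satisfies

$$J=W+\frac12\iint\big(u-U(\rho,t)\big)^2.\tag{9}$$

For $t_f=\infty$ and $J<\infty$, this follows by passing to the limit along times at which $\rho\to\rho_0$ in $L^2$.

### A. Verification Across Both Regimes

Identity (9) gives no lower bound once shocks form, because shocks decrease $\int\phi(\rho)$ when $\phi$ is convex. The discharged profile is followed instead. Fix an admissible control on a bounded interval $[0,T]$, and let $\Lambda=\sup|u|$ and $\omega(h)=\rho_c(e^{\Lambda h}-1)$.

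**Lemma 1.** *Let $s<t$. For almost every $x$ with $\rho(X(x,t),t)<\rho_c-\omega(t-s)$, the quantity $\rho(X,\cdot)\,j$ has the same value at times $s$ and $t$.*

*Proof.* Let $N(\cdot,t)$ be differentiable at $z=X(x,t)$ with $N_z>\omega(t-s)$, and let $\gamma$ be optimal in (3). Since $\dot\gamma\le b$, one has $\gamma\ge X(x,\cdot)$.

Suppose that $\gamma(s)>X(x,s)$. Define $x_\varepsilon$ by $X(x_\varepsilon,t)=z+\varepsilon$, and put $\gamma_\varepsilon=\max\{\gamma,X(x_\varepsilon,\cdot)\}$. For small $\varepsilon>0$, this path is allowed in (3), starts at $\gamma(s)$ and ends at $z+\varepsilon$. It satisfies $0\le\gamma_\varepsilon(\theta)-\gamma(\theta)\le\varepsilon e^{\Lambda(t-\theta)}$. Thus $N(z+\varepsilon,t)-N(z,t)\le\varepsilon\,\omega(t-s)$, a contradiction.

Therefore $\gamma(s)=X(x,s)$, which forces $\gamma=X(x,\cdot)$. The function $N(X,\cdot)-\rho_cX$ then has the same value at both times. Its $x$-derivative is $-\rho j$, and Lipschitz functions have equal derivatives almost everywhere on the set where they agree. ∎

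**Lemma 2.** *Let $\hat r=\hat\rho(X,t)$ and $e=(\rho_c-\hat r)j$. For $s<t$,*

$$e(t)-e(s)=\rho_c\int_s^t\mathbf 1_{\{\hat r<\rho_c\}}\,\dot j\,d\theta+\mathcal R,\qquad \|\mathcal R\|_{L^1}\le\rho_c\int_s^t\!\!\int_{\{\hat\rho=\rho_c\}}|u|.\tag{10}$$

*Proof.* The function $M=\hat N(X,t)$ is Lipschitz and nondecreasing in $x$, with $M_x=e$. Let $t$ be a continuity time of $b$, and let $z=X(x,t)$. The starting points of paths that end in $[X(x,t+h),\infty)$ fill $[z,\infty)$. Hence (3) gives

$$M(x,t+h)=\min_{y\ge z}\{N(y,t)+\rho_ch\,b(y,t)\}+o(h).$$

The right time derivative of $M$ is therefore $\rho_c\beta(z)$, where

$$\beta(z)=\min\{b(y,t):\ y\ge z,\ N(y,t)=\hat N(z,t)\}.$$

Let $I_i=(y_i,z_i)$ be the maximal open intervals on which $\hat N(\cdot,t)$ is constant. If $z$ lies in no $[y_i,z_i]$, the only minimizer is $y=z$, so $\beta=b$. For $z\in I_i$ the minimizers lie in $[z,z_i]$, so $\beta(z)\to b(z_i,t)$ as $z\uparrow z_i$.

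For almost every $t$, the function $M(x,\cdot)$ is differentiable at $t$ for almost every $x$. Take two such labels $x_1<x_2$ whose images lie in one $I_i$. Then $M(x_2,\cdot)-M(x_1,\cdot)$ is nonnegative and vanishes at $t$, so its derivative vanishes there. Thus $\beta=b(z_i,t)$ almost everywhere on $I_i$, and

$$\partial_z\beta=u\,\mathbf 1_{(\cup I_i)^c}+\sum_i\Big(\int_{I_i}u\Big)\delta_{y_i}.$$

Since $\hat\rho=\rho_c$ on each $I_i$, this measure differs from $u\mathbf 1_{\{\hat\rho<\rho_c\}}$ by at most $\int_{\{\hat\rho=\rho_c\}}|u|$ in total variation. Integrate $M_t=\rho_c\beta(X)$ in time, differentiate in $x$, and use $u\,dz=\dot j\,dx$. This gives (10). ∎

**Proposition 1.** *Let $\psi$ be regular, and let $|\bar U_\psi|\le c(t)$ with $c$ continuous. Set $V=|U_\psi|$ for $r<\rho_c$ and $V=c$ for $r=\rho_c$. Suppose that, for a constant $\alpha$,*

$$\psi_t+\tfrac12(r-\rho_0)^2-\tfrac12V^2\ge\alpha(r-\rho_0).\tag{11}$$

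*Then every admissible control satisfies*

$$\frac12\int_0^T\!\!\int\big[(\rho-\rho_0)^2+u^2\big]\ge-\Big[\int\psi(\hat\rho,t)\Big]_0^T+\frac12\int_0^T\!\!\int(\rho-\hat\rho)^2.\tag{12}$$

*Proof.* By (5), (11) and $|u|V\le(u^2+V^2)/2$, it suffices to prove

$$\Big[\int\psi(\hat\rho,t)\Big]_0^T\ge\iint\psi_t-\iint_{\{\hat\rho<\rho_c\}}uU_\psi-\iint_{\{\hat\rho=\rho_c\}}c\,|u|.\tag{13}$$

Subtracting $r\psi(\rho_c,t)/\rho_c$ from $\psi$ preserves $U_\psi$ and $\bar U_\psi$, and changes both sides of (13) equally. So assume $\psi(\rho_c,t)=0$. The bound on $\bar U_\psi$ then reads $|\psi|\le c(\rho_c-r)/\rho_c$.

Multiply $\psi$ by a cutoff with values in $[0,1]$ and slope $O(1/\delta)$, equal to $1$ below $\rho_c-2\delta$ and to $0$ above $\rho_c-\delta$. The bound is preserved, and $\psi,\psi_t,U_\psi$ converge boundedly on $[0,\rho_c)$ as $\delta\to0$. So assume also that $\psi=0$ for $r\ge\rho_c-\delta$.

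Take a step $[s,t]$ of length $h$ with $\omega(h)<\delta$. Let $\mathcal E$ be the set of labels $x$ for which one of $\hat r(s),\hat r(t)$ is below $\rho_c-\delta$ and the other is at least $\rho_c-\omega(h)$.

Outside $\mathcal E$, either both values are at least $\rho_c-\delta$, where $\psi$ vanishes, or both are below $\rho_c-\omega(h)$. In the second case $\hat\rho=\rho$ at both times, and Lemma 1 shows that $\hat rj$ is unchanged. Since $\partial_j[j\psi(\mu/j,t)]=-U_\psi$ for fixed $\mu$, both cases give, uniformly in $x$,

$$\big[j\psi(\hat r,\cdot)\big]_s^t=\int_s^t\big[j\,\psi_t(\hat r(s),s)-\dot j\,U_\psi(\hat r(s),s)\big]d\theta+o(h).$$

On $\mathcal E$, one of $e(s),e(t)$ is $O(h)$ and the other is at least $\delta\inf j$. By (10), $\max\{e(s),e(t)\}\le(1+O(h))|\mathcal R|$ there, and hence $|\mathcal E|=O(h)$. Moreover, $|j\psi|\le ce/\rho_c$, and $\psi$ vanishes at one of the two times. Therefore

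$$\int_{\mathcal E}\Big|\big[j\psi(\hat r,\cdot)\big]_s^t\Big|\,dx\le\int_s^t\!\!\int_{\{\hat\rho=\rho_c\}}c\,|u|+o(h).$$

Integrate in $x$, sum over a uniform partition of $[0,T]$, and let $h\to0$. The sums converge because $t\mapsto\hat r$ is continuous in $L^1$ by (10). This proves (13). ∎

### B. Infinite Horizon Control for the Nonlinear LWR Model

For $t_f=\infty$, (7) is solved by $\phi=r\ln(r/\rho_0)-r+\rho_0$, with $U=r-\rho_0$. Starting from $\hat\rho_{\rm in}$, the feedback $u=U(\rho)$ is realized by

$$j=e^{-\rho_0t}+(1-e^{-\rho_0t})\,\hat\rho_{\rm in}/\rho_0 .$$

Indeed $\langle j\rangle=1$, and $\hat\rho_{\rm in}/j$ stays between $\hat\rho_{\rm in}$ and $\rho_0$. In the original units,

$$u=\sqrt{Q/R}\,(\rho-\rho_0),\qquad W=\frac{\sqrt{QR}}{v}\int\hat\rho_{\rm in}\ln\frac{\hat\rho_{\rm in}}{\rho_0}\,dz.\tag{14}$$

This gain is the limit of the free-flow LQR gain of [11] far from the end of the road. Formula (6) gives

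$$\bar U_\phi(r)=\kappa(r)-\rho_0,\qquad \kappa(r)=\frac{r\rho_c\ln(\rho_c/r)}{\rho_c-r},\qquad\kappa(0)=0.\tag{15}$$

By the averaging property of $\bar U_\phi$, the function $\kappa$ is increasing and $r\le\kappa(r)<\rho_c$.

**Theorem 1.** *Let $t_f=\infty$ and suppose that*

$$2\rho_0\le\rho_c+\kappa(m),\tag{16}$$

*which holds for every profile if $\rho_0\le\rho_c/2$. Then:*

1. *The infimum of $J$ over all admissible controls is $W$.*
2. *If $\rho_{\rm in}\le\rho_c$, the feedback $u=U$ attains it, and every optimal control obeys this feedback.*
3. *Otherwise the infimum is not attained. Under a cap $b\le\bar b$, the infimum is $W+O(1/\bar b)$ as $\bar b\to\infty$.*

*Proof.* The main step is the bound

$$J\ge W+\frac12\iint(\rho-\hat\rho)^2.\tag{17}$$

Assume $J<\infty$ and set $c=\rho_c-\rho_0$. If $2\rho_0\le\rho_c$, then $|\bar U_\phi|\le c$ by (15). Apply Proposition 1 to $\phi$, and let $T\to\infty$ along times at which $\hat\rho\to\rho_0$ in $L^2$. This gives (17).

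If $2\rho_0>\rho_c$, choose $m_*\in(0,m]$ with $\kappa(m_*)=2\rho_0-\rho_c$. Then $m_*-\rho_0\le\bar U_\phi(m_*)=-c$. Let $\psi=\phi$ on $[m_*,\rho_c]$. Continue $\psi$ to the left by requiring $U_\psi$ to be continuous, affine on $[m_*-\varepsilon,m_*]$, and equal to $-c$ on $[0,m_*-\varepsilon]$.

Then $|U_\psi|\le|r-\rho_0|$, and the averaging property gives $|\bar U_\psi|\le c+O(\varepsilon)$. Proposition 1 therefore applies to $\vartheta\psi$ for a factor $\vartheta=1-O(\varepsilon)\le1$. Since $\psi=\phi$ at $\rho_0$ and on the range of $\hat\rho_{\rm in}$, letting $T\to\infty$ and then $\varepsilon\to0$ gives (17).

For free-flow profiles, the feedback costs $W$ by (9). For other profiles, a discharge phase followed by the feedback costs $W+O(1/\bar b)$. Finally, (17) forces an optimal solution to be in free flow almost everywhere. Weak continuity in time then gives $\rho_{\rm in}\le\rho_c$, and (9) gives $u=U$. ∎

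### C. Finite Horizon Control for the Nonlinear LWR Model

Let $\tau=t_f-t$. The place of the Riccati equation is taken by

$$\partial_\tau\varphi=\tfrac12(r^2+\lambda-U^2),\qquad U=r\varphi_r-\varphi,\qquad \varphi(r,t_f)=\tfrac S2r^2+\nu.\tag{18}$$

The constants $\lambda,\nu$ will enforce periodicity of $b$. With $\xi=\varphi_r$ and a prime denoting $d/d\tau$, the characteristic system is

$$r'=rU,\qquad U'=\tfrac12(U^2+r^2-\lambda),\qquad\xi'=r.\tag{19}$$

At $\tau=0$ it starts from $(r,U,\xi)=(a,\frac S2a^2-\nu,Sa)$, where $a$ is the terminal density.

As for the Hunter–Saxton system [15], the combinations $p_\pm=U\pm r$ solve the Riccati equation $p'=(p^2-\lambda)/2$. Define

$$C=\cosh\frac{\sqrt\lambda\,\tau}2,\quad D=\frac{\sinh(\sqrt\lambda\,\tau/2)}{\sqrt\lambda},\quad E=C+\nu D,\quad f_\pm=E-\Big(\frac S2a^2\pm a\Big)D.\tag{20}$$

These functions are real and smooth for all real $\lambda$, and they solve $f''=\lambda f/4$. Then

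$$p_\pm=-2f_\pm'/f_\pm,\qquad r=a/(f_+f_-),\qquad\xi=Sa+\ln(f_-/f_+).$$

Let $\Omega$ be the open set of pairs $(\lambda,\nu)$ for which $E>0$ on $[0,t_f]$. For such pairs $(D/E)'=1/(2E^2)$. Thus $D>0$ for $\tau>0$, and $f_+/E$ is nonincreasing in $\tau$. On $\{a\ge0:f_+>0\}$, the map $a\mapsto r$ has positive derivative and range $[0,\infty)$. The characteristics therefore define a smooth solution of (18) for all $r\ge0$.

The Wronskian identity $f_\pm D'-f_\pm'D=1/2$ gives $p_\pm=(1/f_\pm-C)/D$. Consequently, for $r,\tau>0$, the number $a$ is the unique positive root of

$$\sqrt{a/r+a^2D^2}+\tfrac S2a^2D=E,\tag{21}$$

and

$$U=\sqrt{r^2+\frac r{aD^2}}-\frac CD,\qquad \varphi=r\Big[Sa+2\operatorname{arsinh}\big(D\sqrt{ar}\big)\Big]-U.\tag{22}$$

At $r=0$, one has $a=0$, and $r/a$ is read as $E^{-2}$. Substitution shows that (7) holds, with the same $U$, for

$$\phi=\varphi-\frac r{\rho_0}\Big[\frac{(\lambda+\rho_0^2)\tau}2+\nu+\frac S2\rho_0^2\Big].\tag{23}$$

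Let $j^*$ solve $\dot j=jU(\hat\rho_{\rm in}/j,t)$ with $j(0)=1$. For each $x$, it is a constant multiple of $f_+f_-$.

**Lemma 3.** *There is a pair $(\lambda,\nu)\in\Omega$ for which $\langle j^*\rangle=1$ on $[0,t_f]$.*

*Proof.* For Lipschitz $j>0$ with $j(0)=1$, set

$$I_r(j)=\frac12\int_0^{t_f}\Big(\frac{\dot j^2+r^2}j+\lambda j\Big)dt+\frac{Sr^2}{2j(t_f)}+\nu j(t_f),$$

$$\Gamma(\lambda,\nu)=\Big\langle\inf_jI_{\hat\rho_{\rm in}}(j)\Big\rangle-\frac{\lambda t_f}2-\nu.$$

On $\Omega$, differentiating $j\varphi(r/j,t)$ gives $I_r(j)=\varphi(r,0)+\frac12\int j(\dot j/j-U)^2dt$. Hence $j^*$ is the minimizer, and $\Gamma$ is finite and smooth on $\Omega$.

Outside $\Omega$, let $\tau_0$ be the first zero of $E$, so that $E'(\tau_0)<0$. Take $j=(1+nE)^2$ for $\tau\le\tau_0$ and $j=1$ otherwise. The terms of $I_r$ containing $r$ remain bounded as $n\to\infty$. By integration by parts, the other terms sum to $\lambda t_f/2+\nu+4nE'(\tau_0)$. Hence $\Gamma=-\infty$ outside $\Omega$.

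The function $\Gamma$ is concave, and it is upper semicontinuous by Fatou's lemma. Choose four trial functions for which $(\frac12\int(j-1)dt,\ j(t_f)-1)$ equals $(\pm\varepsilon,0)$ and $(0,\pm\varepsilon)$. They give $\Gamma\le\text{const}-\varepsilon\max\{|\lambda|,|\nu|\}$. Therefore $\Gamma$ has a maximizer, which lies in $\Omega$.

At this maximizer, $d(t)=\langle j^*\rangle-1$ satisfies $\int d\,dt=2\Gamma_\lambda=0$ and $d(t_f)=\Gamma_\nu=0$. Since also $d(0)=0$, it has at least three zeros. Both $j^*$ and $1=C^2-\lambda D^2$ are quadratic forms in $(E,D)$. So $d/E^2$ is a polynomial of degree at most two in the strictly monotone variable $D/E$, and $d\equiv0$. ∎

Fix such a pair. Let $\rho^*$ be the density given by $\rho^*(X,t)=\hat\rho_{\rm in}/j^*$, and let $m(t)=\operatorname{ess\,inf}\rho^*(\cdot,t)$. Lemma 3 implies $\langle U(\rho^*,t)\rangle=0$.

**Lemma 4.** *The function $U$ is nondecreasing in $r$ and convex in $\sqrt r$. Moreover, $m(t)\ge m$, $\rho^*\le\rho_c$, and $U(\rho_c,t)>0$ for $t<t_f$. If $S\rho_c\le1$, then $U$ is convex in $r$ on $[0,\rho_c]$.*

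*Proof.* Put $K=U_r$, $Y=U_{rr}$ and $Z=K+2rY$. Differentiate $U_\tau+rUU_r=\frac12(U^2+r^2-\lambda)$ in $r$. Along characteristics this gives

$$K'=r(1-K^2),\qquad Y'=1-K^2-(U+3rK)Y,\qquad Z'=3r(1-KZ),\tag{24}$$

with initial values $Sa$, $S$ and $3Sa$. Hence $K,Z\ge0$, and $K>0$ when $r,\tau>0$. The second derivative of $U$ with respect to $\sqrt r$ is $2Z$.

The essential supremum and infimum of $\rho^*$ follow characteristics $\dot r=-rU$. Since $\langle U\rangle=0$ and $U$ is monotone, the supremum cannot increase and the infimum cannot decrease. Strict monotonicity and $\rho_0<\rho_c$ give $U(\rho_c,t)>0$ for $t<t_f$.

It follows that $r\le\rho_c$ implies $a\le\rho_c$. If $S\rho_c\le1$, then (24) gives $K\le1$ and therefore $Y\ge0$ on these characteristics. ∎

Thus $u=U(\rho,t)$ is realized by an admissible control that preserves free flow. For a uniform profile, the first equation in (24) is the characteristic Riccati equation of [11] for $P=K/\rho_0$.

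**Theorem 2.** *Let $t_f<\infty$, and let $U$ and $W$ be given by (8), (20)–(23) and Lemma 3. Conclusions 1–3 of Theorem 1 hold if*

$$U(m(t),t)+U(\rho_c,t)\ge0\qquad(0\le t\le t_f).\tag{25}$$

*This condition is satisfied in each of the following cases:*

- *(a) $2\sqrt{\rho_0}\le\sqrt m+\sqrt{\rho_c}$, which includes every profile with $\rho_0\le\rho_c/4$.*
- *(b) $S\rho_c\le1$ and $2\rho_0\le m+\rho_c$, which for such $S$ includes every profile with $\rho_0\le\rho_c/2$.*

In the original units, the bound on $S$ is $Sv\rho_c\le\sqrt{QR}$.

*Proof.* The function $\phi$ is convex because $r\phi_{rr}=U_r$. Define $\psi$ by replacing $\phi$ on $[0,m(t)]$ with its tangent line at $m(t)$. Then $\psi$ is regular and $U_\psi=U(\max\{r,m(t)\},t)$. By (25), $|\bar U_\psi|\le c(t):=U(\rho_c,t)$.

The tangent line to $\varphi$ is $\xi r-U$, with $\xi$ and $U$ evaluated on the characteristic $m(t)$. By (19), its $\tau$-derivative is

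$$\tfrac12(r^2+\lambda-U_\psi^2)-\tfrac12(r-m(t))^2.$$

Hence (11) holds. Since $\psi\le\phi$, (5) and (7) show that $\int\psi(\hat\rho,t_f)$ is at most the terminal cost. Proposition 1 now gives (17).

The conclusions follow as in Theorem 1. After a discharge phase, the control for $\hat\rho_{\rm in}$ is applied with a delay $O(1/\bar b)$, which changes the terminal cost by $O(1/\bar b)$.

Finally, let $g(r)=\sqrt r$, or let $g(r)=r$ if $S\rho_c\le1$. By Lemma 4, $U$ is convex as a function of $g$. It therefore lies below its chord over $[g(m(t)),g(\rho_c)]$, and this chord is nondecreasing. Since $\langle U\rangle=0$, (25) holds at any time at which

$$2\langle g(\rho^*)\rangle\le g(m(t))+g(\rho_c).\tag{26}$$

In cases (a) and (b), this follows from Jensen's inequality and $m(t)\ge m$. ∎

## IV. PARAMETER SENSITIVITY ANALYSIS

### A. Impact of $\rho_0$, $S$ and $t_f$ on Optimality

By (9), $W$ is always the least cost of keeping a free-flow profile in free flow. Congestion offers another mechanism. When traffic at the critical density is compressed, the excess travels upstream and fills the sparse region behind it. The next result gives a condition under which this is profitable.

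**Proposition 2.** *Let $t_f\le\infty$. Let $\rho_{\rm in}\le\rho_c$ be a step function that jumps from $m$ up to $\rho_c$ at $z=0$, and suppose that*

$$G:=\bar U_\phi(m,0)<-U(\rho_c,0).\tag{27}$$

*For every $b_0\ge L\sup_{r\le\rho_c,\,t}|U|$, some admissible control with $\langle b\rangle\equiv b_0$ has $J<W$.*

*Proof.* **Construction.** Let $\mathcal I_1,\dots,\mathcal I_n$ be the intervals on which $\rho_{\rm in}$ is constant, listed from $z=0$. Along the free-flow optimum, let $r_i(t)$, $u_i(t)$ and $L_i^*(t)$ be their densities, inputs and lengths. Then $\sum u_iL_i^*=0$.

At the rear of $\mathcal I_1$, introduce a jam $(z_-(t),z_+(t))$, initially equal to $(0,\varepsilon)$. Let $b$ be continuous and piecewise affine with mean $b_0$. Its slope is $G$ in the jam and $u_i+\eta(t)$ on the rest of $\mathcal I_i$, where $\eta$ is fixed by periodicity. The state evolves as follows.

- The jam has uniform density $\sigma$, with $\dot\sigma=-Gq(\sigma)$ and $\sigma(0)=\rho_c$. Since $G<0$, it is congested.
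- Its front moves at speed $-wb$. Its rear moves at the Rankine–Hugoniot speed, which is $b+O(t)$.
- All other interfaces, and all traffic outside the jam, move at speed $b$. Traffic leaves the jam at density $\rho_c$.

The interfaces are determined by a smooth system of ordinary differential equations. The front of the jam is a contact discontinuity and its rear is an upward jump, so this construction gives the solution of (1). The jam disappears at a time $t_1\asymp\varepsilon$, after covering a space-time area $A\asymp\varepsilon^2$. On $[0,t_1]$, $\eta=O(\varepsilon)$.

If $t_f=\infty$, use the feedback (14) after $t_1$. If $t_f<\infty$, keep the slopes $u_i+\eta$. In that case, the interval lengths satisfy $\dot L_i=u_iL_i+O(\varepsilon)$ on $[0,t_1]$ for $i\ne1$. Since they sum to $L$, all of them satisfy $L_i(t_1)=L_i^*(t_1)+O(\varepsilon^2)$. Afterwards

$$\dot L_i=(u_i+\eta)L_i,\qquad\eta=-\sum u_iL_i/L,$$

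and Gronwall's inequality gives $\eta=O(\varepsilon^2)$. The density on $\mathcal I_i$ is then $r_i+O(\varepsilon^2)$. The only exception is the traffic that left the jam, which occupies a length $O(\varepsilon)$ and has density $r_1+O(\varepsilon)$.

For small $\varepsilon$, $b$ is positive and traffic outside the jam stays in free flow. Indeed, where $r_i(0)=\rho_c$, the slope $u_i+\eta$ is positive on a fixed initial time interval. In all other cases $r_i$ is bounded away from $\rho_c$. For either horizon,

$$\iint_{\text{outside the jam}}(u-U(\rho,t))^2=O(\varepsilon^3).$$

**Cost.** Extend $\phi$ to $r>\rho_c$ by the affine function

$$\ell(r,t)=\frac r{\rho_c}\big(\phi(\rho_c,t)+G\big)-G.$$

Then $\chi=\phi-\ell$ vanishes for $r\ge\rho_c$, and $\chi(m,0)=0$ by the definition of $G$. The flux of $\chi(\rho,t)$ through $z_+$ is zero. Its flux through $z_-$ is $(b-\dot z_-)\chi=O(\varepsilon^2)$.

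Conservation of vehicles gives $\frac d{dt}\int\ell(\rho,t)=\int\ell_t$. Using also $U_\chi=U-G$ and $\int u=0$, one obtains on $[0,t_1]$

$$\frac d{dt}\int\phi(\rho,t)=\int_{\text{outside}}(\phi_t-uU)+\int_{\text{jam}}(\phi_t-G^2)+O(\varepsilon^2).$$

Add the running cost and apply (7), noting that $\sigma=\rho_c+O(\varepsilon)$. The result is

$$J=W-\tfrac12\big(G^2-U(\rho_c,0)^2\big)A+O(\varepsilon^3),$$

which is less than $W$ for small $\varepsilon$. ∎

**Theorem 3.** *In each case below, there is a free-flow profile of mean $\rho_0$ for which a control that creates a jam is strictly cheaper than every control that preserves free flow.*

1. *$t_f=\infty$, and the minimum density $m<\rho_0$ is any value violating (16).*
2. *$\rho_0>\rho_c/2$, with any $t_f\le\infty$ and any $S\ge0$.*
3. *$\rho_0>\rho_c/4$, with $t_f$ sufficiently small and $S=t_f^{-2}$.*

*Proof.* In case 1, take a step profile with values $m$ and $\rho_c$. By (15), condition (27) is the negation of (16).

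In case 2, take values $0$ and $\rho_c$, and put $\theta=\rho_0/\rho_c>1/2$. Then $(1-\theta)U(0,0)+\theta U(\rho_c,0)=0$ and $U(\rho_c,0)>0$. Since $G=U(0,0)$, (27) follows.

In case 3, take a profile equal to $\rho_0$ except on two adjacent intervals, where it takes the values $0$ and $\rho_c$ in that order. Choose their lengths to preserve the mean, and short enough that $2\langle\sqrt{\rho_{\rm in}}\rangle>\sqrt{\rho_c}$. Put

$$\Theta=DU+C=\sqrt{r^2D^2+r/a}.$$

Since $\langle U\rangle=0$, one has $C=\langle\Theta\rangle>0$ at all times. By (20), this implies $D\ge t_f/\pi$ at $t=0$, whatever the sign of $\lambda$. Also, $\langle\ddot j^*\rangle=0$ and (19) give $\lambda=\langle\rho_{\rm in}^2-U^2\rangle\le\rho_c^2$. Hence, at $t=0$, $D\to0$ and $SD\to\infty$ as $t_f\to0$.

The value $a_c$ of $a$ at $(r,t)=(\rho_c,0)$ is the largest terminal density, so $\rho_0\le a_c\le\rho_c$. Equation (21) now gives $E\to\infty$, and $a-a_c\to0$ for each fixed $r\in(0,\rho_c]$. Therefore $\sqrt{a_c}\,\Theta(r)\to\sqrt r$ for all $r\in[0,\rho_c]$, and

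$$\sqrt{a_c}\,D\,\big[U(0,0)+U(\rho_c,0)\big]\longrightarrow\sqrt{\rho_c}-2\langle\sqrt{\rho_{\rm in}}\rangle<0.$$

Thus (27) holds for small $t_f$. ∎

### B. Impact of Operating Near the Critical Density

The saving in Proposition 2 is small, but the best possible saving need not be.

**Theorem 4.** *Let $t_f=\infty$, and let $\rho_{\rm in}$ equal $0$ on $(-\delta L,0)$ and $\rho_c$ elsewhere. As $\delta\to0$, the least cost of preserving free flow is asymptotic to $L\rho_c\delta$. The infimum over all admissible controls is $O(\delta^{3/2})$.*

*Proof.* The first statement follows from (14) with $\rho_0=(1-\delta)\rho_c$. For the second, apply

$$b=8\sqrt\delta\,\operatorname{dist}(z,L/2+L\mathbb Z)$$

until time $t_1=\sqrt\delta$. The input costs $O(\delta^{3/2})$. Every path in (3) moves by $O(\delta)$, and $j=1+O(\delta)$.

By Lemma 1, $\rho\ge\rho_c-O(\delta)$ outside an $O(\delta)$ neighborhood of $z=0$. Conservation of vehicles then gives $\int|\rho-\rho_0|=O(\delta)$. So the state cost of this stage is also $O(\delta^{3/2})$.

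For $|z|\le L/4$ and small $\delta$, (3) gives

$$N(z,t_1)\ge-\delta\rho_cL+2\delta\rho_cL-O(\delta^2)>0=N(L/2,t_1).$$

Hence $\hat\rho(\cdot,t_1)=\rho_c$ on this interval, and $\hat\rho(\cdot,t_1)=\rho_0+O(\delta)$ on the whole road. A sufficiently fast discharge phase followed by the feedback (14) costs a further $O(\delta^2)$. ∎

### C. Circular Road Case Study

The circular road of [11] has $L=1$ km and $\rho_c=15$ veh/km. Its initial density is 20 veh/km on three 100 m segments and 5 veh/km elsewhere, so $\rho_0=9.5$ veh/km. The map (4) extends each segment 50 m upstream. The discharged density is therefore 15 veh/km on 450 m and 5 veh/km on 550 m.

For $t_f=\infty$, condition (16) holds because $\kappa(5)=7.5\ln3>4$. The infimal cost is $\sqrt{QR}/v$ times

$$6.75\ln\frac{15}{9.5}+2.75\ln\frac5{9.5}\approx1.318\ \text{vehicles}.$$

For $t_f<\infty$, the density $\rho^*$ takes two values, and the lower one occupies the fraction $2.75/m(t)$ of the road. If $m(t)\le5.5$, this fraction is at least $1/2$, so (26) holds with $g=\sqrt r$. If $m(t)>5.5$, it holds because $2\sqrt{9.5}<\sqrt{5.5}+\sqrt{15}$. Theorem 2 therefore gives the infimal cost of this example for every $Q$, $R$, $S$ and $t_f$.

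## V. CONCLUSIONS

The quadratic VSL cost was minimized on the nonlinear LWR model for a circular road under explicit density conditions. For free-flow profiles, a linear feedback is optimal over an infinite horizon up to the sharp threshold $\rho_0=\rho_c/2$. The finite-horizon feedback is optimal for all weights and horizons up to the sharp threshold $\rho_0=\rho_c/4$. Beyond these values, excluding congestion can increase the cost.

For partly congested profiles satisfying the same conditions, the infimum is approached by an arbitrarily fast discharge, because the cost does not penalize the mean speed limit. Three problems remain open: the optimal control when jam creation is profitable, the exact optimum for congested profiles under a fixed speed cap, and the straight road with inflow.

## REFERENCES

[1] M. J. Lighthill and G. B. Whitham, "On kinematic waves II. A theory of traffic flow on long crowded roads," *Proc. Roy. Soc. London A*, vol. 229, pp. 317–345, 1955.

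[2] P. I. Richards, "Shock waves on the highway," *Oper. Res.*, vol. 4, pp. 42–51, 1956.

[3] G. F. Newell, "A simplified theory of kinematic waves in highway traffic, parts I–III," *Transp. Res. B*, vol. 27, pp. 281–313, 1993.

[4] C. F. Daganzo, "A variational formulation of kinematic waves: Basic theory and complex boundary conditions," *Transp. Res. B*, vol. 39, pp. 187–196, 2005.

[5] I. Karafyllis and M. Papageorgiou, "Feedback control of scalar conservation laws with application to density control in freeways by means of variable speed limits," *Automatica*, vol. 105, pp. 228–236, 2019.

[6] M. L. Delle Monache, B. Piccoli, and F. Rossi, "Traffic regulation via controlled speed limit," *SIAM J. Control Optim.*, vol. 55, pp. 2936–2958, 2017.

[7] P. Cardaliaguet and P. E. Souganidis, "An optimal control problem of traffic flow on a junction," arXiv:2312.15418.

[8] N. Farhi, "Speed caps and damping against stop-and-go waves on a ring road: A min-plus algebra approach," arXiv:2612.34432, 2026.

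[9] I. Aksikas, A. Fuxman, J. F. Forbes, and J. J. Winkin, "LQ control design of a class of hyperbolic PDE systems: Application to fixed-bed reactor," *Automatica*, vol. 45, pp. 1542–1548, 2009.

[10] B. Block and S. Stockar, "LQ control of traffic flow models via variable speed limits," in *Proc. Amer. Control Conf.*, 2024, pp. 4262–4267.

[11] B. Block and S. Stockar, "Finite-horizon LQR control of the LWR traffic flow model via variable speed limits," arXiv:2606.03632, 2026.

[12] Z. Zhu, B. Block, and S. Stockar, "Real-time in-domain congestion control for the LWR traffic model via control barrier functions," arXiv:2608.13841, 2026.

[13] B. Block and N. Bekiaris-Liberis, "Finite-horizon linear quadratic tracking control of two-dimensional pedestrian flow," arXiv:2612.22675, 2026.

[14] B. Khesin, J. Lenells, G. Misiołek, and S. C. Preston, "Geometry of diffeomorphism groups, complete integrability and geometric statistics," *Geom. Funct. Anal.*, vol. 23, pp. 334–366, 2013.

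[15] J. Lenells and M. Wunsch, "The Hunter–Saxton system and the geodesics on a pseudosphere," *Comm. Partial Differential Equations*, vol. 38, 2013; arXiv:1201.5002.

[16] K. H. Karlsen and N. H. Risebro, "A note on front tracking and the equivalence between viscosity solutions of Hamilton–Jacobi equations and entropy solutions of scalar conservation laws," *Nonlinear Anal.*, vol. 50, pp. 455–469, 2002.

[17] M. Bardi and I. Capuzzo-Dolcetta, *Optimal Control and Viscosity Solutions of Hamilton–Jacobi–Bellman Equations*. Boston, MA: Birkhäuser, 1997.
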